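# Answering Geometric Range Queries Under Local Differential Privacy: Users Versus Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Under local differential privacy, intervals and axis-parallel boxes can be counted in a single round, with a number of users polylogarithmic in the domain size. We study the other standard ranges of computational geometry: halfspaces, balls, simplices and general semialgebraic sets. For these, we determine the trade-off between users and rounds of interaction.

On a domain of $n$ points in fixed dimension $d\ge2$, at small constant error, the number of users needed with $r$ rounds is
$$\tilde\Theta\big(n^{(d-1)/(r+d-1)}\big).$$
The upper bound holds for every domain and every semialgebraic family of constant complexity, and each user sends one bit. The lower bound holds for halfspaces on the regular grid, even if every user speaks in every round. Hence discs on a $D\times D$ map need $\tilde\Theta(D^{2/(r+1)})$ users, and polylogarithmically many users suffice only with $\Omega(\log D/\log\log D)$ rounds. For one and two rounds we also determine the dependence on the error.

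## 1 Introduction

Many questions about a population ask what fraction of it lies in some region. Examples are the people who live near a proposed clinic, the residents of a polygonal district, and the applicants whose weighted score passes a threshold. None of these regions is an axis-parallel box, and in each case the data is sensitive.

Local Differential Privacy (LDP) protects such data by having every user randomize her own report. Cormode, Kulkarni and Srivastava [10] initiated the study of range queries in this model. Their hierarchical and wavelet methods answer interval queries on $[D]$ with variance $O(\log^2D/(\epsilon^2N))$ from $N$ users, and extend to boxes with a higher power of $\log D$. These methods use no interaction. This matters in deployment, since each further round means waiting for another batch of devices.

We ask how far this success extends beyond boxes. We find that one round needs polynomially many users as soon as the boundary of a range may tilt. Interaction lowers the exponent gradually, and we determine the exponent for every number of rounds. For a $D\times D$ grid, with constant privacy level and small constant error, the numbers of users are as follows, up to logarithmic factors.

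| Ranges | 1 round | 2 rounds | 3 rounds | $r$ rounds |
|---|---|---|---|---|
| Axis-parallel rectangles [10] | $1$ | $1$ | $1$ | $1$ |
| Halfplanes, discs, triangles (this paper) | $D$ | $D^{2/3}$ | $D^{1/2}$ | $D^{2/(r+1)}$ |

**Our contributions.** Section 2 reviews earlier work and Section 3 sets out the model and tools. The main result is Theorem 1 in Section 4.1. Its proof has three parts.

- Section 4.2 builds a hierarchical histogram for semialgebraic ranges on $n$ points, with variance $O(n^{1-1/d}/(\epsilon^2N))$. This adapts known geometric ideas and serves as our final round.
- Section 4.3 shows how each earlier round can shrink the domain. At constant error, about $K^{d-1}$ users shrink it by a factor of about $K$.
- Section 5 proves that no protocol does better. It constructs nested slabs so that each round reveals only one more slab, while the answer depends on the contents of the last.

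Section 6 extends the lower bound to ranges of one fixed shape and states what remains open.

## 2 Related Work

**Range searching.** Geometric data structures rely on partitions in which each range splits few parts. Our hierarchy follows the repeated halving of Chazelle and Welzl [8]. Our partitions come from the theorem of Guth and Katz [15], which Agarwal, Matoušek and Sharir [2] applied to semialgebraic ranges. The sampling step of Section 4.3 is in the style of Clarkson [9]. Fourier analysis [6] and test functions with vanishing moments [7] are established tools for discrepancy lower bounds, and we use both.

**Interaction in LDP.** Interaction is known to help greatly for masked parity [18], pointer chasing [17] and high-dimensional classification [11]. For medians in one dimension, Aamand et al. [1] show a gap of order $\log D$ versus at least $\log^2D$ users. Our information inequality (Lemma 6) is a version of that of Duchi, Jordan and Wainwright [12]. It uses the product form of interactive transcripts, as do Duchi and Rogers [13].

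**Private range queries.** In the centralized model, Muthukrishnan and Nikolov [20] show that halfspace counting has average squared error $\Theta(n^{1-1/d})$. In the local model, Liu, Chang and Hu [19] show that a squared logarithm, as in [10], is unavoidable for one-dimensional distribution functions even with interaction.

Edmonds, Nikolov and Ullman [14] characterize one-round protocols, up to logarithmic factors, by an approximate factorization norm. Halfplanes have polynomially small communication discrepancy [16, 3], which makes this norm large. Combining [14] with the bound of Ahmed et al. [3] shows that one round needs $\tilde\Omega(n^{1/3})$ users on a certain planar domain. We obtain the tight value $n^{1/2}$. These earlier arguments do not cover a second round, and we know of no earlier trade-off between users and rounds for these ranges.

## 3 Model And Preliminaries

The dimension $d\ge2$ is fixed. A *semialgebraic family* consists of Boolean combinations of at most $s$ polynomial inequalities of degree at most $\Delta$, for fixed $s$ and $\Delta$. Positive constants $c,C$, and those in asymptotic notation, depend only on $d,s,\Delta$ and may change from line to line. A tilde hides powers of $\log n$. Throughout, $0<\epsilon\le1$.

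### 3.1 Local Differential Privacy

There is a public domain $X\subset\mathbb R^d$ of $n$ points, and user $i\in[N]$ holds $z_i\in X$. In each of $r$ rounds, the users simultaneously publish messages from a countable set. A message may be empty. It may depend on the sender's input and private coins, on public randomness, and on all earlier rounds.

The protocol is **$\epsilon$-LDP** if, for each value of the public randomness, changing one input changes the probability of any set of transcripts by a factor of at most $e^\epsilon$.

With the public randomness fixed, a transcript $\Gamma$ of the first $t$ rounds has probability
$$\Pr[\Gamma\mid z_1,\dots,z_N]=\prod_i q_i(\Gamma,z_i).\tag{1}$$
Here $q_i(\Gamma,x)$ is the probability that user $i$, holding $x$, sends her messages in $\Gamma$ when shown those of the others.

### 3.2 A Frequency Oracle

We use a standard one-bit oracle (compare [5, 10]). Suppose $X$ is partitioned into blocks, and user $i$ lies in block $b_i$.

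*Perturbation:* User $i$ is assigned independent public random signs $s_i(b)$, one per block. She reports $o_i=s_i(b_i)$ with probability $e^\epsilon/(1+e^\epsilon)$, and $o_i=-s_i(b_i)$ otherwise. This is $\epsilon$-LDP.

*Aggregation:* Given weights $\omega(b)\in[-1,1]$, the aggregator averages over users the quantity
$$\frac{e^\epsilon+1}{e^\epsilon-1}\;o_i\sum_b\omega(b)s_i(b).\tag{2}$$

**Fact 1.** *If at most $\kappa$ weights are nonzero, then (2) has mean $\omega(b_i)$ and is subgaussian with variance proxy $O(\kappa/\epsilon^2)$.*

Indeed, only the term $b=b_i$ has nonzero mean. The absolute value of (2) is $O(1/\epsilon)$ times that of a Rademacher sum with at most $\kappa$ terms.

### 3.3 Partitions That Ranges Rarely Split

**Fact 2.** *The following hold in $\mathbb R^d$.*

1. *[15; 2, Theorem 2.1] For a finite set $Y$ and $1\le K^d\le|Y|$, there is a nonzero polynomial $f$ of degree $O(K)$ such that each connected component of $\{f\ne0\}$ contains at most $|Y|/K^d$ points of $Y$.*
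2. *[22, 4, 21] If $\deg f=O(K)$, then $\{f\ne0\}$ has $O(K^d)$ components. The zero set of a nonzero polynomial of degree at most $\Delta$ meets $O(K^{d-1})$ of them.*
3. *[22] A semialgebraic family cuts out $n^{O(1)}$ distinct subsets of an $n$-point set.*

A range *splits* a block if it contains some but not all of its points. The *zone* of a range is the union of the blocks that it splits.

**Lemma 1.** *For every $K\ge1$, every finite $Y\subset\mathbb R^d$ has a partition into at most $C_0K^d$ blocks of size at most $\max\{1,|Y|/K^d\}$, such that each range splits at most $C_0K^{d-1}$ blocks. Here $C_0\ge1$ is a constant. In particular, every zone has at most $C_0|Y|/K$ points.*

*Proof.* If $K^d\ge|Y|$, use singletons. Otherwise it suffices to treat ranges $\{g>0\}$ with $\deg g\le\Delta$, since a block split by a Boolean combination is split by one of its constituents.

Each subset of $Y$ cut out by such a range is also cut out by a polynomial with no zero on $Y$: subtract a small constant. Fix one such polynomial per subset. A small perturbation of $Y$ preserves all their signs. So we may assume that the coordinates of $Y$ are algebraically independent over $\mathbb Q$.

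A nonzero polynomial of degree at most $E$ then vanishes at fewer than $\binom{E+d}{d}$ points of $Y$. This is because the determinant of the monomials evaluated at that many points is a nonzero integer polynomial in their coordinates.

Take $f$ from Fact 2(1). Make each of the $O(K^d)$ points where $f=0$ a singleton, and group the other points by their component of $\{f\ne0\}$. If $\{g>0\}$ splits a block, then $g$ vanishes somewhere in that component, so Fact 2(2) gives both counts. The bound on zones follows because singletons are never split. ∎

## 4 Geometric Range Queries

### 4.1 Problem Definition

For a set $S$, let $F(S)$ be the fraction of users whose input lies in $S$.

**Definition 1 (Geometric Range Release).** A protocol is *$\alpha$-accurate* for a family $\mathcal R$ if, for every dataset and every $R\in\mathcal R$, its estimate satisfies $|\widehat F(R)-F(R)|\le\alpha$ with probability at least $3/4$. Let $N_r$ be the least number of users for which an $\alpha$-accurate $r$-round $\epsilon$-LDP protocol exists.

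Put $K_1^+=K_1^-=n^{1/d}$, and for $r\ge2$ put
$$K_r^+=\min\Big\{n^{\frac1d},\ (n/\alpha^{r-1})^{\frac1{r+d-1}}\Big\},\qquad K_r^-=\min\Big\{n^{\frac1{r+d-2}},\ (n/\alpha)^{\frac1{r+d-1}}\Big\}.$$

**Theorem 1.** *Let $0<\alpha<1$ and $1\le r\le\log_2n$.*

*(a) For every $n$-point domain and every semialgebraic family,*
$$N_r=O\Big(r^{d+3}\log^{d+1}n\cdot\frac{(K_r^+)^{d-1}}{\epsilon^2\alpha^2}\Big).$$
*Each user sends at most one bit in total. With probability $0.99$, all ranges are answered within $\alpha$ simultaneously.*

*(b) There are constants $\alpha_0,C_*>0$ such that, for halfspaces on the grid $[D]^d$ with $n=D^d$, if $\alpha\le\alpha_0$ and $K_r^-\ge C_*r^4$ then*
$$N_r=\Omega\Big(r^{-(2d+1)}\cdot\frac{(K_r^-)^{d-1}}{\epsilon^2\alpha^2}\Big).$$

**Corollary 1.** *For halfspaces, balls or simplices on $[D]^d$, with $D$ large and $\alpha\le\alpha_0$:*

1. *For fixed $\alpha,\epsilon$ and all $r\le\log_2n$, we have $N_r=\tilde\Theta(n^{(d-1)/(r+d-1)})$.*
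2. *For fixed $\alpha,\epsilon$, the number of rounds necessary and sufficient for polylogarithmically many users is $\Theta(\log n/\log\log n)$.*
3. *Uniformly in $\alpha$ and $\epsilon$,*
$$N_1=\Theta\Big(\frac{n^{1-1/d}}{\epsilon^2\alpha^2}\Big),\qquad N_2=\tilde\Theta\Big(\frac{\min\{n^{1-1/d},\,(n/\alpha)^{(d-1)/(d+1)}\}}{\epsilon^2\alpha^2}\Big).$$

*Proof.* On a finite set, every halfspace agrees with some large ball and some large simplex. So (b) applies to all three families.

For item 1, both $K_r^\pm$ lie between $n^{1/(r+d-1)}$ and $n^{1/(r+d-1)}/\alpha$. If $K_r^-<C_*r^4$, then the claimed rate is itself polylogarithmic and the lower bound is trivial. Item 2 follows from item 1. For item 3, note that $K_r^+=K_r^-$ for $r\le2$. For $r=1$, Lemma 2 below and Chebyshev's inequality remove the logarithms. ∎

### 4.2 Hierarchical Solutions

Summing point estimates over a range gives variance $O(n/(\epsilon^2N))$. A tree adapted to the geometry does better.

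**Input transformation.** Let the domain be $Y_0$, with $m$ points. While $|Y_j|>2C_0$, apply Lemma 1 to $Y_j$ with $K^d=|Y_j|/(2C_0)$. This gives at most $|Y_j|/2$ blocks, each of size at most $2C_0$. Choose one point in each block as the *parent* of the block's points, and let $Y_{j+1}$ be the set of parents. Once $|Y_j|\le2C_0$, use a single block, whose parent is the root. Every input $z$ now has an ancestor $z^{(j)}\in Y_j$ at each level, with $z^{(0)}=z$.

**Perturbation.** As in [10], each user samples one level. She picks level $j$ with probability $p_j\propto2^{-j/4}$, using public randomness, and reports $z^{(j)}$ through the frequency oracle.

**Aggregation.** For $y\in Y_j$, put $\omega_j(y)=1_R(y)-1_R(\mathrm{parent}(y))$. Then
$$1_R(z)=1_R(\mathrm{root})+\sum_j\omega_j(z^{(j)}).$$
For each user, the aggregator divides (2), with weights $\omega_j$, by $p_j$. It averages the results and adds $1_R(\mathrm{root})$.

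**Lemma 2.** *For each range, this estimate is unbiased. Its error is subgaussian with variance proxy $O(m^{1-1/d}/(\epsilon^2N))$.*

*Proof.* The displayed identity gives unbiasedness. The weight $\omega_j$ vanishes outside split blocks, so it has $\kappa_j=O((m2^{-j})^{1-1/d})$ nonzero values. Since $d\ge2$, we have $\kappa_j/p_j^2=O(m^{1-1/d})$ at every level. Now apply Fact 1 and the independence of the users. ∎

With Fact 2(3) and a union bound, this proves Theorem 1(a) whenever $K_r^+=n^{1/d}$.

### 4.3 Shrinking the Domain With Interaction

Rounding each input to a representative of its block changes $F(R)$ by at most the mass of the zone of $R$. We therefore find a few zones that cover most of the mass of every zone. We keep their points for the next round and round off all the others.

Let $r\ge2$. Identify ranges that agree on $X$, so that $M=|\mathcal R|=n^{O(1)}$. Set
$$\beta=\frac\alpha{3r},\qquad T=\lceil2/\beta\rceil,\qquad J=\lceil\log_2(1000rM)\rceil,$$
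$$\lambda=C_0JT,\qquad K=(n\lambda^{r-1})^{1/(r+d-1)}.$$
Divide the users at random into $(r-1)J+1$ groups of equal size $N_0$, ignoring any left over. Each of the first $r-1$ rounds gets $J$ groups, and the last round gets one. Partitions and representatives are chosen by a rule fixed in advance. The initial *active set* is $A_0=X$.

**Perturbation in round $t<r$.** Partition $A_{t-1}$ by Lemma 1 with parameter $K$, and write $Z_t(R)$ for the zone of $R$. The round's $J$ groups report their blocks through the frequency oracle, with $X\setminus A_{t-1}$ as one extra block.

**Aggregation in round $t<r$.** Start with $A_t=\emptyset$ and the list $\mathcal L=\mathcal R$. For each stage $j=1,\dots,J$, if $\mathcal L$ is nonempty:

1. Draw $T$ independent uniform ranges from $\mathcal L$, and add their zones to $A_t$.
2. Using only the $j$th group, estimate $F(Z_t(R)\setminus A_t)$ for each $R\in\mathcal L$. Delete $R$ if the estimate is at most $2\beta$.

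These stages need no further communication. After them, each block of $A_{t-1}$ outside $A_t$ is *retired*, and one of its points becomes its representative.

**The last round.** Let $\pi$ map each retired point to its representative and fix each point of $A_{r-1}$. The last group runs Section 4.2 on the inputs $\pi(z_i)$ and the domain $\pi(X)$.

**Error behavior.** We now show that $N_0=CrK^{d-1}\log n/(\epsilon\beta)^2$ suffices.

*Proof of Theorem 1(a).* We may assume $K_r^+<n^{1/d}$. Since $\lambda=O(r\log n/\alpha)$, we have $K=O(r\log n\cdot K_r^+)$. The total number of users is $O(r^4\log^2n\cdot K^{d-1}/(\epsilon\alpha)^2)$, which is within the claimed bound. If $n<\lambda^d$, then $n^{1/d}<K$ and the one-round protocol already meets the bound. So assume $n\ge\lambda^d$, which gives $K\ge\lambda\ge JT$.

*The final domain is small.* Each $A_t$ is a union of at most $JT$ zones, so $|A_t|\le(\lambda/K)|A_{t-1}|$. Hence
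$$|A_{r-1}|\le n(\lambda/K)^{r-1}=K^d,\qquad|\pi(X)|=O(rK^d).$$

*All estimates are accurate.* The protocol estimates the masses of sets of the forms $Z_t(R)\setminus A_t$ and $\pi^{-1}(R)$. Each such set is determined by the stage, the ranges drawn so far, and $R$. Over all possible executions, the number of these sets is therefore
$$\exp(O(rJT\log n))\le\exp(O(rK^{d-1}\log n)).$$
Apply Hoeffding's inequality for sampling without replacement and a union bound. With probability $0.997$, the fraction of every group in every such set is within $\beta/2$ of its value under $F$.

Fix such a grouping. A set queried of a group is determined without using that group's signs or coins. In rounds $t<r$ it is a union of $O(K^{d-1})$ blocks. By Fact 1 and Lemma 2, each estimate has conditional variance proxy $O(rK^{d-1}/(\epsilon^2N_0))$. There are $n^{O(1)}$ estimates in an execution. So with probability $0.997$, all are within $\beta/2$ of the group fractions, and hence within $\beta$ of $F$.

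*The lists become empty.* Fix the state at the start of a stage, and let $R_0,\dots,R_T$ be independent and uniform in $\mathcal L$. The $T+1$ sets $Z_t(R_k)\setminus\bigcup_{l\ne k}Z_t(R_l)$ are disjoint and exchangeable. Thus
$$\mathbb E\,F\Big(Z_t(R_0)\setminus\bigcup_{l\ge1}Z_t(R_l)\Big)\le\frac1{T+1}\le\frac\beta2 .$$
By Markov's inequality, after step 1 at most half of $\mathcal L$, in expectation, has $F(Z_t(R)\setminus A_t)>\beta$. Accurate estimates delete all the other ranges.

So the expectation of $|\mathcal L|\cdot1[\text{all estimates so far are accurate}]$ at least halves in each stage. The probability that all estimates are accurate but some round ends with a nonempty list is at most $rM2^{-J}\le0.001$.

*Conclusion.* With probability at least $0.99$, all estimates are accurate and every range is deleted in every round. Then $F(Z_t(R)\setminus A_t)\le3\beta$ for all $t<r$ and all $R$. If $1_R(x)\ne1_R(\pi(x))$, then $x\in Z_t(R)\setminus A_t$ for the round $t$ in which $x$ was retired. The total error is therefore at most $3\beta(r-1)+\beta\le\alpha$. Each user sends one randomized bit, so the protocol is $\epsilon$-LDP. ∎

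**Key difference from the centralized case.** A trusted curator can refine a partition many times without contacting anyone. In the local model, a refinement that depends on the data costs a round. We show next that this cost cannot be avoided.

## 5 Lower Bounds

Rescale the grid to $X=\{0,\frac1D,\dots,\frac{D-1}D\}^d$ and write $x=(x',x_d)$. For $\theta=(a,b)\in\mathbb R^{d-1}\times\mathbb R$, put
$$\ell_\theta(x)=x_d-a\cdot x'-b.$$
We use only the halfspaces $\{\ell_\theta\ge0\}$.

For functions on $X$, let $\langle f,h\rangle=\frac1n\sum_xf(x)h(x)$, and write $Pf$ for the mean of $f$ under a distribution $P$. For a function $g$ on $\mathbb R$, let $g^{[v]}(u)=g(u/v)/v$ and $\hat g(\tau)=\int g(u)e^{-2\pi i\tau u}\,du$. Set $c_0=1/(100d)$.

### 5.1 Hiding a Slab

Call a random $\theta\in[-1,1]^d$ *spread* if its coordinates are independent, each with density at most $1/(2c_0)$.

The main estimate concerns an oscillating profile of width $v$, placed along a hyperplane whose position is known only to within $W$. It shows that no bounded statistic correlates well with such a profile.

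**Lemma 3.** *Let $0<W\le1$ and $v,w>0$. Let $g$ be bounded and supported in $[-W,W]$, with*
$$|\hat g(\tau)|\le\min\{(v|\tau|)^d,\ 1,\ (w|\tau|)^{-1}\}.$$
*Let $\theta^\circ$ be spread, and let $\theta=\theta^\circ+\zeta$. Suppose $\zeta$ is independent of $\theta^\circ$, satisfies $\|\zeta\|_\infty\le2W$, and has density at most $(2W)^{-d}$. Then*
$$\mathbb E_{\theta^\circ}\ \sup_{f:X\to[-1,1]}\ \mathbb E_\zeta\,\langle f,g\circ\ell_\theta\rangle^2\le C\Big(\big(\tfrac vW\big)^{d-1}+\frac1{nw}\Big).$$

*Proof.* Fix $\theta^\circ=(a^\circ,b^\circ)$. We may assume that $f$ vanishes outside $S=\{x\in X:|\ell_{\theta^\circ}(x)|\le(2d+1)W\}$, because $g\circ\ell_\theta$ does. Define
$$\Phi(\xi,\tau)=\frac1n\sum_xf(x)e^{2\pi i(\xi\cdot x'+\tau x_d)}.$$
This function is $D\mathbb Z^d$-periodic, and Parseval's identity gives $\int_{[0,D)^d}|\Phi|^2\le|S|/n$. For fixed $a$, Plancherel's theorem in the variable $b$ gives
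$$\int\langle f,g\circ\ell_{(a,b)}\rangle^2\,db=\int|\hat g(\tau)|^2\,|\Phi(-\tau a,\tau)|^2\,d\tau.$$
Integrate over $\|a-a^\circ\|_\infty\le2W$ and substitute $\xi=-\tau a$. This yields
$$\mathbb E_\zeta\langle f,g\circ\ell_\theta\rangle^2\le CW^{-d}\sum_T\gamma_T^2\,T^{1-d}\int_{\Omega_T}|\Phi|^2.\tag{3}$$
Here $T$ runs over all integer powers of two, $\gamma_T=\min\{(vT)^d,1,2/(wT)\}$, and
$$\Omega_T=\{(\xi,\tau):T/2<|\tau|\le T,\ \|\xi+\tau a^\circ\|_\infty\le2WT\}.$$

We next count how often $\Omega_T$ wraps around the period. Put $\eta=4WT/D$. By taking differences of points, each coset of $D\mathbb Z^d$ meets $\Omega_T$ in at most
$$I_T=\#\{(j,k)\in\mathbb Z^{d-1}\times\mathbb Z:\ |k|\le2T/D,\ \|j+ka^\circ\|_\infty\le\eta\}$$
points. Hence $\int_{\Omega_T}|\Phi|^2\le I_T|S|/n$.

For an integer $k\ne0$,
$$\int_{-1}^1\#\{j\in\mathbb Z:|j+ku|\le\eta\}\,du=4\eta.$$
So each of the at most $4T/D$ nonzero values of $k$ contributes $O(\eta^{d-1})$ to $\mathbb EI_T$. The value $k=0$ contributes $1$ if $\eta<1$. Otherwise it contributes $O(\eta^{d-1})$, and in that case $T/D\ge1/4$. Therefore
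$$\mathbb EI_T\le1+CT^dW^{d-1}/n.$$

The count $I_T$ depends only on $a^\circ$. Averaging over $b^\circ$ gives $\mathbb E[\,|S|/n\mid a^\circ]\le CW$. The resulting bound on (3) does not involve $f$, and its expectation is at most
$$C\sum_T\gamma_T^2\Big((WT)^{1-d}+\frac Tn\Big).$$
Split the first sum at $T=1/v$ and the second at $T=1/w$. All four pieces are bounded by geometric series, which give $O((v/W)^{d-1})$ and $O(1/(nw))$ respectively. ∎

Our slabs may be much thinner than the grid spacing. The next lemma shows that grid averages over them are still close to the corresponding integrals.

**Lemma 4.** *Let $w\le c_0$, and let $g$ be supported in $[0,w]$, with $\int g=1$ and $|g|\le C/w$. Let $\theta$ be spread and within $3c_0$ of $(0,\dots,0,\frac12)$ in each coordinate. Then*
$$\mathbb E\big(\langle1,g\circ\ell_\theta\rangle-1\big)^2=O\big(D^{1-d}+1/(nw)\big).$$

*Proof.* Let $\phi(u)=\frac1D\sum_{j\in\mathbb Z}g((j-u)/D)$. This function has period $1$ and mean $1$. Also $\int_0^1|\phi|=O(1)$ and $|\phi|=O(1+1/(wD))$, so $\int_0^1\phi^2=O(1+1/(wD))$.

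Above $[0,1]^{d-1}$, the support of $g\circ\ell_\theta$ lies in $0<x_d<1$. Hence
$$\langle1,g\circ\ell_\theta\rangle=D^{1-d}\sum_{k\in\{0,\dots,D-1\}^{d-1}}\phi(a\cdot k+Db).$$
If $(a,Db)$ were uniform modulo $1$, the terms would be pairwise independent and the bound would follow. Its actual density modulo $1$ is $O(1)$, which costs a constant factor. ∎

### 5.2 What Private Reports Reveal

The first lemma lets us pass from datasets to distributions.

**Lemma 5.** *An $\alpha$-accurate $\epsilon$-LDP protocol has $N\ge c/\alpha^2$.*

*Proof.* Give each user one of two points, independently and uniformly, where exactly one of the points lies in a range $R$. By (1) and privacy, the bits $1_R(z_i)$ are independent given the transcript and public randomness, with means in $[\frac1{1+e},\frac e{1+e}]$. Their sum takes any one value with probability at most $\frac e{1+e}<\frac34$. By the Berry–Esseen theorem, this probability is also $O(N^{-1/2})$.

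Accuracy places the sum in a known interval of length $2\alpha N$ with probability at least $3/4$. The first bound forces $2\alpha N\ge1$. The second then gives $3/4\le C\alpha\sqrt N$. ∎

**Lemma 6.** *Fix the public randomness, a possible transcript $\Gamma$ of the first $t-1$ rounds, and a user $i$. Let $Q_P$ be the law of her round-$t$ message given $\Gamma$, when the inputs are i.i.d. from $P$. There are a distribution $\nu$ on messages and functions $f_y:X\to[-1,1]$ with $f_y(0)=0$ such that, for all $P$ and $P'$,*
$$\mathrm{KL}(Q_{P'}\|Q_P)\le C\epsilon^2\,\mathbb E_{y\sim\nu}(P'f_y-Pf_y)^2.$$
*Moreover, the users' round-$t$ messages are independent given $\Gamma$.*

*Proof.* Independence follows from (1). Let $q(x)=q_i(\Gamma,x)$. Let $q_y(x)$ be the probability that she sends her messages in $\Gamma$ and then $y$, and discard impossible $y$. Then $q=\sum_yq_y$ and $Q_P(y)=Pq_y/Pq$. By privacy, each of $q$ and $q_y$ varies over $X$ by a factor of at most $e^\epsilon$. Put
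$$\nu(y)=\frac{q_y(0)}{q(0)},\qquad f_y=\frac{q_y/q_y(0)-1}{e^\epsilon-1},\qquad\lambda_y=\frac{P'q_y}{Pq_y}.$$
Under $Q_P$, the mean of $\lambda_y$ is $\bar\lambda=P'q/Pq\ge e^{-\epsilon}$. Also $Q_{P'}(y)/Q_P(y)=\lambda_y/\bar\lambda$. Bounding KL by the $\chi^2$ divergence gives
$$\mathrm{KL}(Q_{P'}\|Q_P)\le\frac{\mathrm{Var}_{Q_P}(\lambda_y)}{\bar\lambda^2}\le e^{2\epsilon}\sum_yQ_P(y)(\lambda_y-1)^2.$$
Finally, $Q_P(y)\le e^{2\epsilon}\nu(y)$ and $|\lambda_y-1|\le e^\epsilon(e^\epsilon-1)|P'f_y-Pf_y|$. ∎

### 5.3 Nested Slabs

Lemma 3 does not hide a slab of positive mass, since smooth statistics such as covariances locate it. We therefore subtract from each slab a blurred copy with the same low moments. The previous, wider slab absorbs this negative part. The kernels below ensure that each slab needs only $1+O(1/r)$ times the mass of the next, so that $\alpha_0$ does not depend on $r$.

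**Kernels.** The functionals $\int_{-1}^1u^jf(u)\,du$ for $0\le j<d$, together with $\int_0^1f$, are linearly independent on polynomials. So there are polynomials $\chi_0,\dots,\chi_{d-1},\psi$, which we set to zero outside $[-1,1]$, such that
$$\int u^j\chi_k=1[j=k],\qquad\int u^j\psi=0\qquad(0\le j<d),\qquad\int_0^1\psi=1.$$
Let $\delta=1/r$ and $U=\frac1{2\delta}1_{[-\delta,\delta]}$, and put
$$L=U-\sum_{j=1}^{d-1}\Big(\int u^jU\Big)\chi_j.$$
Then $L\le U+C_1\delta\,1_{[-1,1]}$ for a constant $C_1$. Define
$$B=\tfrac1{2\delta}1_{[-\delta-\delta^2,\,\delta+\delta^2]}+C_1\delta\,1_{[-2,2]}.$$
We use three properties.

- **(K1)** $L(u+u')\le B(u)$ whenever $|u'|\le\delta^2$.
- **(K2)** $1\le\|B\|_1\le1+O(1/r)$. Also $|\hat B(\tau)|\le C\min\{1,r/|\tau|\}$, since $B$ has total variation $O(r)$.
- **(K3)** Both $|1-\hat L(\tau)|$ and $|1-\hat\chi_0(\tau)|$ are at most $C\min\{1,|\tau|^d\}$, by Taylor's theorem and the moment conditions. Likewise $|\hat\psi(\tau)|\le C\min\{|\tau|^d,1,1/|\tau|\}$.

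**Scales.** By Lemma 5, an accurate protocol has $5/\sqrt N\le C_2\alpha$ for a constant $C_2$. Put $\mu=5(1+C_2)\alpha$. Let $\Lambda$ be a large constant, fixed in Lemma 7, and choose $\alpha_0$ so that $\Lambda\mu\le1/4$. For a parameter $K\ge8$, define
$$v_t=W_t/K,\qquad W_1=c_0,\qquad\rho=\min\Big\{c_0,\frac{v_1}{\Lambda\mu}\Big\},$$
$$W_2=\frac\rho{4d},\qquad W_{t+1}=\frac{\delta^2v_t}{2d}\quad(t\ge2),\qquad w=\delta v_r.$$
Note that $W_{t+1}\le W_t/2$ and $v_1\le\rho/4$.

If $r=1$, then $w=c_0/K$. If $r\ge2$, then
$$w\ge c\,\min\{1,1/(\alpha K)\}\,(2dr^2K)^{-(r-1)}.$$
In both cases, taking $K=c'K_r^-/r^2$ for a small constant $c'$ ensures that
$$nw\ge K^{d-1}\qquad\text{and}\qquad K\le D.\tag{4}$$
By choosing $C_*$ large, we may assume that $K/r^2$ exceeds any required constant.

**Positions.** Draw $\theta_0$ uniformly from $(0,\dots,0,\frac12)+[-c_0,c_0]^d$. For $1\le t\le r$, let $\theta_t=\theta_{t-1}+W_tu_t$, where the $u_t$ are independent and uniform in $[-1,1]^d$. Put $\theta_{r+1}=\theta_r$ and $\ell_t=\ell_{\theta_t}$.

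Every $\theta_t$ is spread and lies within $3c_0$ of $(0,\dots,0,\frac12)$. On $X$ we have $|\ell_t-\ell_{t-1}|\le dW_t$. Finally, draw an independent uniform bit $\sigma\in\{0,1\}$.

**Layers.** For $1\le t<r$, let $m_t=2\|\psi\|_\infty\|B\|_1^{\,r-1-t}\mu$. By (K2), $m_t=O(\mu)$. Let $L_1=\chi_0$ and $L_t=L$ for $t\ge2$. Define the profiles
$$g_t=m_t\Big(B^{[v_{t+1}]}-B^{[v_{t+1}]}*L_t^{[v_t]}\Big)\quad(1\le t<r),\qquad g_r=\sigma\mu\,\psi^{[w]},$$
and the layers
$$h_0=\frac{c_0}{1000\rho}\,1[\,|\ell_1|\le\rho\,],\qquad h_t=g_t\circ\ell_{t+1}\quad(1\le t\le r).$$
For $1\le t\le r+1$, put $p_t=h_0+\dots+h_{t-1}$. When $t\le r$, the function $p_t$ depends only on $\theta_0,\dots,\theta_t$.

**Lemma 7.** *If $\Lambda$ is a large enough constant, then every $p_t$ is nonnegative.*

*Proof.* We show that the subtracted term of each layer is at most the positive term of the previous layer. For the last layer, we treat $|h_r|$ as the subtracted term.

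*The first layer.* Its subtracted term is at most $C\mu/v_1\le C/(\Lambda\rho)$ in absolute value. It is supported where $|\ell_1|\le v_1+2v_2+dW_2\le\rho$. So $h_0$ dominates it when $\Lambda$ is large. This includes the case $r=1$.

*Layers $2\le t<r$.* If $u$ is in the support of $B^{[v_{t+1}]}$, then
$$|\ell_{t+1}-u-\ell_t|\le dW_{t+1}+2v_{t+1}\le\delta^2v_t.$$
By (K1),
$$m_t\big(B^{[v_{t+1}]}*L^{[v_t]}\big)(\ell_{t+1})\le m_t\|B\|_1B^{[v_t]}(\ell_t)=m_{t-1}B^{[v_t]}(\ell_t).$$
The right side is the positive term of $h_{t-1}$.

*The last layer, for $r\ge2$.* The function $h_r$ is supported where $|\ell_r|\le w$. There,
$$|h_r|\le\mu\|\psi\|_\infty/w=m_{r-1}/(2\delta v_r)\le m_{r-1}B^{[v_r]}(\ell_r).\qquad∎$$

**Lemma 8.** *For $1\le t\le k\le r$,*
$$\mathbb E\sup_{f:X\to[-1,1]}\mathbb E\big[\langle f,h_k\rangle^2\,\big|\,\theta_0,\dots,\theta_{t-1}\big]\le C\mu^2K^{1-d}.$$

*Proof.* The profile $g_k$ is supported in $[-3v_t,3v_t]\subseteq[-W_t,W_t]$. By (K2) and (K3),
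$$|\hat g_k(\tau)|\le C\mu\min\{(v_t|\tau|)^d,\ 1,\ (w|\tau|)^{-1}\}.$$
The increment $\theta_{k+1}-\theta_{t-1}$ is independent of $\theta_0,\dots,\theta_{t-1}$ and has sup norm at most $2W_t$. It contains the independent summand $W_tu_t$, so its density is at most $(2W_t)^{-d}$. Apply Lemma 3 for each value of $\sigma$, using $v_t/W_t=1/K$ and (4). ∎

### 5.4 One Slab Per Round

*Proof of Theorem 1(b).* If $\langle1,p_t\rangle\le1$, let $P_t$ give mass $p_t(x)/n$ to each $x$ and put the remaining mass at the origin. Otherwise, let $P_t$ be the point mass at the origin. Call the parameters $(\theta_0,\dots,\theta_r,\sigma)$ *valid* if the first case holds for all $t\le r+1$.

Since $\theta_1$ is spread, $\mathbb E\langle1,h_0\rangle\le0.001$. Lemma 8 with $f=1$ gives
$$\mathbb E\sum_{k\ge1}|\langle1,h_k\rangle|\le Cr\mu K^{-1/2}\le0.001.$$
By Markov's inequality, the parameters are valid with probability at least $0.99$.

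Fix an $\alpha$-accurate $r$-round protocol. We compare two experiments, which draw the parameters in the same way.

- In the *real* experiment, the inputs are i.i.d. from $P_{r+1}$ and the protocol runs normally.
- In the *ideal* experiment, the messages of round $t$ are drawn from the conditional law, given the transcript so far, that they would have if the inputs were i.i.d. from $P_t$.

The ideal experiment is well defined, because by privacy the set of possible transcripts does not depend on the inputs. In it, the law of the first $t$ rounds depends only on $\theta_0,\dots,\theta_t$.

*The real experiment reveals $\sigma$.* Let $H=\{\ell_r\ge0\}$, which does not contain the origin. For valid parameters,
$$P_{r+1}(H)-P_r(H)=\sigma\mu G,\qquad\text{where }G=\langle1_H,\psi^{[w]}\circ\ell_r\rangle.$$
Apply Lemma 4 to $\psi^{[w]}1_{[0,\infty)}$. By (4), $\mathbb E(G-1)^2=O(K^{1-d})$, so $G\ge1/2$ with probability at least $0.99$. By Chebyshev's inequality, $|F(H)-P_{r+1}(H)|\le5/\sqrt N\le C_2\alpha$ with probability at least $0.99$.

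Consider a tester who sees the transcript and all the $\theta_t$, and guesses $\sigma=1$ exactly when $\widehat F(H)>P_r(H)+\mu/4$. Since $(1+C_2)\alpha<\mu/4$, the tester succeeds in the real experiment with probability at least $0.75-0.03$. In the ideal experiment, $\sigma$ is independent of everything the tester sees, so it succeeds with probability $1/2$. The two experiments are therefore at total variation distance at least $0.22$.

Let $\mathcal K$ be the KL divergence of the ideal transcript from the real one, given the parameters and public randomness. By Pinsker's and Jensen's inequalities,
$$0.22\le0.01+\sqrt{\mathbb E[1_{\rm valid}\,\mathcal K]/2}.\tag{5}$$

*The experiments are close.* By the chain rule and Lemma 6, $\mathcal K$ is a sum over rounds $t$ and users $i$ of the terms $\mathrm{KL}(Q_{P_t}\|Q_{P_{r+1}})$. Each term is averaged over the ideal transcript of the first $t-1$ rounds. For valid parameters, since $f_y(0)=0$,
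$$(P_{r+1}f_y-P_tf_y)^2=\Big(\sum_{k=t}^r\langle f_y,h_k\rangle\Big)^2\le r\sum_{k=t}^r\langle f_y,h_k\rangle^2.$$
The right side is nonnegative, so we may now drop the indicator of validity.

The distribution $\nu$ and the functions $f_y$ are determined by the public randomness and the first $t-1$ rounds. In the ideal experiment, given $\theta_0,\dots,\theta_{t-1}$, they are independent of $(u_t,\dots,u_r,\sigma)$. Lemma 8 therefore bounds the contribution of each pair $(t,i)$ by $Cr^2\epsilon^2\mu^2K^{1-d}$. Summing gives
$$\mathbb E[1_{\rm valid}\,\mathcal K]\le Cr^3N\epsilon^2\mu^2K^{1-d}.$$
Together with (5), this gives $N\ge cK^{d-1}/(r^3\epsilon^2\alpha^2)$. Substituting $K=c'K_r^-/r^2$ completes the proof. ∎

## 6 Concluding Remarks

Boxes can be counted with polylogarithmically many users in one round. For halfspaces, balls and simplices, $r$ rounds give exactly the exponent $(d-1)/(r+d-1)$, and no semialgebraic family has a larger one.

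**Neighborhoods of a fixed shape.** The authors of [10] suggest range queries as a tool for classifying a point by its neighborhood. On a suitable domain, our lower bound holds even when all neighborhoods are translates of a single body, such as the unit ball.

Let a convex body have a $C^2$ boundary with positive Gaussian curvature near some point. After an affine change of coordinates, it is locally $\{x_d\ge\varphi(x')\}$ with $\varphi(x')=\|x'\|^2/2+o(\|x'\|^2)$. Map each grid point $x$ to $(\eta x',\,\varphi(\eta x')+\eta^2x_d)$. As $\eta\to0$, the image of $x$ lies in the translate of the body by $(-\eta a,\ \eta^2b-\varphi(\eta a))$ exactly when $\ell_{(a,b)}(x)+o(1)\ge0$.

Each of the finitely many subsets $X\cap\{\ell_\theta\ge0\}$ is realized by some $\ell_\theta$ with no zero on $X$. So for small $\eta$ the translates realize all of them, and Theorem 1(b) carries over to the image of the grid.

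**Open questions.** For $r\ge3$, our bounds agree in their power of $n$ at constant error, but not in their power of $1/\alpha$. The protocol gives up a factor $1/\alpha$ of shrinkage in every round, whereas the hard distribution forces this loss only once. We have not optimized the logarithmic factors or the aggregator's running time, and we have not treated $\epsilon>1$.
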